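# The Price of a Weak Stein Signal in Single Index Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a single index bandit, an arm $x\in\mathbb R^d$ has mean reward $f(x^\top\theta_*)$, with $f$ and $\theta_*$ unknown. Dey, Bhore and Ghosh proved regret $\tilde\Theta(T^{2/3})$ for Lipschitz $f$. They assume that the score of the arm density has bounded second moment $M$, and that the Stein signal $\mu^*=\mathbb E f'(X^\top\theta_*)$ is at least $1/\mathrm{polylog}(T)$. They ask whether a nonzero signal is needed, and what happens beyond Lipschitz links.

We determine how far their theorem extends. In every fixed dimension $d\ge2$, with a sufficiently large polynomial number of arms, the minimax regret under $\mu^*\ge\mu$ is
$$T^{o(1)}\cdot\min\Big\{(M/\mu^2)^{\frac{d-1}{3(d+3)}}\,T^{2/3},\ T^{\frac{d+3}{d+5}}\Big\}.$$
Thus the exponent $2/3$ survives if and only if $M/\mu^2=T^{o(1)}$. We also find the exact exponent for $\beta$-Hölder links. For every $\beta<1$ it depends on $d$, even when $M$ and $\mu$ are constants. Finally, the signal condition can be dropped if all moments of the score are bounded, but no single moment suffices once there are $T^{1/3+c}$ arms.

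## 1 Introduction

A single index model explains a response through $f(x^\top\theta_*)$, where both the link $f$ and the direction $\theta_*$ must be learned. The model is nonparametric in only one variable. One therefore expects the dimension $d$ to affect constants but not exponents.

Kang et al. [11] studied this model as a bandit with $K$ fresh random arms per round. They estimated $\theta_*$ through Stein's identity and obtained regret $\tilde{\mathcal O}(T^{3/4})$ for non-monotone links. Dey, Bhore and Ghosh [3] improved this to $\tilde{\mathcal O}(d^2T^{2/3})$ with `ZoomSIB-UCB`, which freezes the Stein estimate and runs UCB on bins along it. They also proved an $\Omega(T^{2/3})$ lower bound with $d=1$ and about $T^{1/3}\log T$ arms. This is the rate of one-dimensional Lipschitz bandits [12].

The upper bound of [3] needs a Lipschitz link, a bounded score moment, and a signal of at least inverse polylogarithmic size. Two of the open problems in [3] ask about removing the signal condition and leaving the Lipschitz class. A lower bound with $d=1$ cannot show what the unknown direction costs in either case. This leads to our question:

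<p align="center"><i>How far can these conditions be weakened before the problem stops being one-dimensional, and what is the regret after that?</i></p>

We show that the theorem of [3] lies on the boundary. With many arms, a polynomial weakening of any one of the three conditions puts $d$ into the exponent.

### 1.1 Summary of contributions

*Exact price of a weak signal:* Theorems 1 and 3 give matching upper and lower bounds in terms of $M/\mu^2$. For example, in the plane with constant $M$, the regret is $\min\{\mu^{-2/15}T^{2/3},T^{5/7}\}$ up to a factor $T^{o(1)}$. The lower bound allows the learner to know $\mu$, while the algorithm does not need it. To our knowledge, no earlier lower bound in this model exceeds the exponent $2/3$ for Lipschitz links.

*Lipschitz is the critical smoothness:* For $\beta$-Hölder links with $\beta\le1$ and constant $M$ and $\mu>0$, the minimax exponent is
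$$\frac{4\beta+2d+2}{(d+7)\beta+2d+2}.$$
At $\beta=1$ this is $2/3$ for every $d$. For $\beta<1$ it increases with $d$, from the one-dimensional value $\frac{\beta+1}{2\beta+1}$ towards $\frac2{\beta+2}$.

*When the signal is unnecessary:* Suppose the arm law is fixed and its score has all moments, as for Gaussian arms. Then the one-dimensional exponent is attainable for polynomial $K$ with no condition on $\mu^*$ (Theorem 2). A bound on any one moment is not enough when $K\ge T^{1/3+c}$ (Theorem 4).

#### 1.1.1 Novelty and Technical Challenges

The lower bound has to hide $\theta_*$ although Stein's identity reveals it. We place the signal on arms that cost constant regret. A learner with regret $R$ then knows $\theta_*$ only up to an angle $\sqrt{M/(\mu^2R)}$. The good arms lie in light clusters, which barely affect the score moment but support many distinct hypotheses within that angle.

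The matching algorithm cannot freeze one direction. It must explore all remaining directions at once, with random availability, and without multiplying the cost of the direction by the cost of the link. We achieve this with a forecaster that is accurate on each slab separately and a decoupling inequality for i.i.d. arms.

### 1.2 Notation

We fix $d\ge2$ and write $m=d-1$ and $\sigma=(d+1)/2$. The constants $c,C$ may depend on $d$ and on the fixed exponents $\beta,q,\zeta$. They never depend on $T,K,M,\mu$. We assume $T\ge3$ and write $u_+=\max(u,0)$.

## 2 Setup and Preliminaries

In round $t$ the learner sees $K$ arms $x_{t,1},\dots,x_{t,K}$ drawn i.i.d. from $\mathcal D$. It pulls one of them, $x_t$, and observes $y_t=f(x_t^\top\theta_*)+\eta_t$, where $\|\theta_*\|_1=1$. The regret is
$$R_T=\sum_{t\le T}\Big[\max_af(x_{t,a}^\top\theta_*)-f(x_t^\top\theta_*)\Big].$$

**Assumption 1 (Noise).** The $\eta_t$ are i.i.d. and independent of the arms, and $\mathbb Ee^{\lambda\eta_t}\le e^{\lambda^2/2}$ for all $\lambda$.

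**Assumption 2 (Contexts).** The learner knows $\mathcal D$, which has a positive $C^1$ density $p$ with score $S=-\nabla\log p$. Every coordinate satisfies $\mathbb Ee^{\lambda X_j}\le e^{\lambda^2/2}$ and $\mathbb ES_j(X)^2\le M$.

**Assumption 3 (Link).** The link has a bounded continuous derivative, $|f|\le1$, and $|f(z)-f(z')|\le|z-z'|^\beta$ for a known $\beta\in(0,1]$.

**Assumption 4 (Signal).** $\mu^*:=\mathbb Ef'(X^\top\theta_*)\ge\mu$, where $0\le\mu\le1/4$.

For $\beta=1$ this is the setting of [3], with unit constants, i.i.d. noise and global bounds on $f$. We take $M\ge M_0$ for a large absolute constant $M_0$. Put $\Gamma=M/\mu^2\in[1,\infty]$. The parameters $K,M,\mu$ may depend on $T$.

### 2.1 Stein's Identity and Parameter Estimation

**Lemma 1 (Stein estimate).** From $t$ uniformly random pulls one can compute $\hat v_t$ such that, with probability at least $1-1/T$, for all $t\le T$,
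$$\|\hat v_t-\mu^*\theta_*\|_1\le\mathrm{err}_t:=C\sqrt{M\log T/t}.$$

*Proof.* Stein's identity gives $\mathbb E[yS(X)]=\mu^*\theta_*$, as in [11]. Each coordinate of $yS(X)$ has second moment at most $2M$. For $t\ge C\log(1/\alpha)$, the median of means has error at most $C\sqrt{M\log(1/\alpha)/t}$ with probability $1-\alpha$ [14]. Take $\alpha=1/(dT^2)$ and a union bound. For smaller $t$, set $\hat v_t=0$ and use $|\mu^*|\le d\sqrt M$. ∎

### 2.2 The Rate

Let $\rho_\star,\delta_\star\in(0,1]$ be the unique solution of
$$T\rho^{2\beta+1}=(\delta/\rho)^{m/2},\qquad\delta=\min\Big\{1,\sqrt{\Gamma/(T\rho^\beta)}\Big\}.\tag{1}$$
Here $\rho$ is a bin width and $\delta$ is the uncertainty in the direction. Solving (1) gives
$$R_\star:=T\rho_\star^\beta=T\min\Big\{\big(\Gamma^{d-1}T^{-(d+3)}\big)^{\frac{\beta}{(d+7)\beta+2d+2}},\ T^{-\frac{2\beta}{4\beta+d+1}}\Big\}.\tag{2}$$
For $\beta=1$ this is the rate in the abstract.

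We always have $1/T\le\rho_\star\le\delta_\star$. Indeed, $\delta_\star<\rho_\star$ would give $\Gamma<T\rho_\star^{\beta+2}\le T\rho_\star^{2\beta+1}<1$. Hence $T\rho_\star^{2\beta+1}\ge1$, which gives the first inequality.

### 2.3 Separated Flags

A *flag* $\omega=(a,b,c)\in\mathbb R^m\times\mathbb R\times\mathbb R^m$ is the point $(a,b)$ together with the hyperplane of slope $c$ through it. The offset of the point of $\omega'$ from the hyperplane of $\omega$ is
$$\Delta(\omega,\omega')=b'-b-c\cdot(a'-a).$$
A set of flags is *$\varepsilon$-separated* if $|\Delta(\omega,\omega')|\ge\varepsilon$ for all ordered pairs of distinct flags.

**Lemma 2 (Separated flags).** For $\zeta>0$ and $0<\varepsilon\le1$, the largest $\varepsilon$-separated subset of $[-1,1]^{2m+1}$ has between $c\,\varepsilon^{-\sigma+\zeta}$ and $C\varepsilon^{-\sigma-\zeta}$ elements.

For $d=2$, the upper bound is due to Cohen, Pohoata and Zakharov [2] and the lower bound to Pohoata [17]. The lemma is a tool here. Appendix D proves it for all $d$ by adapting their methods.

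## 3 Algorithm

### 3.1 Overview

Our algorithm, `SlabSIB`, has two phases. For $\delta\in(0,1]$, let $\rho(\delta)\in[1/T,1]$ solve
$$T\rho^{2\beta+1}=\max(1,\delta/\rho)^{m/2}.$$
Up to a factor $T^{o(1)}$, Phase 2 will cost $T\rho(\delta)^\beta$ when the direction is known to accuracy $\delta$.

**Phase 1 (Adaptive Stopping).** Pull uniformly and compute $\hat\delta_t=\min\{1,\mathrm{err}_t/\|\hat v_t\|_1\}$. Stop at the first time $\tau$ with $\tau\ge T\rho(\hat\delta_\tau)^\beta$. Set $\rho=\rho(\hat\delta_\tau)$. Let $\Theta_0$ be the part of the unit $\ell_1$-sphere within distance $2\hat\delta_\tau$ of $\hat v_\tau/\|\hat v_\tau\|_1$. If $\hat\delta_\tau=1$, take the whole sphere.

**Phase 2 (Exploration over Slabs).** Put
$$\epsilon=\rho^\beta,\qquad W=3+\sqrt{2\log(2dKT^2)},\qquad\Omega=[-W,W]^d.$$
If an arm outside $\Omega$ ever appears, play arbitrarily from then on. This has probability at most $1/T$. At an additive cost of $2$ in regret, we therefore treat $\mathcal D$ as conditioned on $\Omega$ in this phase.

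*Slabs.* Let $\Theta\subset\Theta_0$ be a $(\rho/W)$-net in $\ell_1$, of size at most $(CW/\rho)^d$. For $\theta\in\Theta$ define the bin index and the slabs
$$j_\theta(x)=\lfloor x^\top\theta/\rho\rfloor,\qquad H_{\theta,j}=\{x\in\Omega:|j_\theta(x)-j|\le1\}.$$
The index $j$ ranges over a fixed set of $N=\mathcal O(W/\rho)$ integers. The *type* of $x$ is $(j_\theta(x))_{\theta\in\Theta}$. Let $\mathcal V=\epsilon\mathbb Z\cap[-6,6]$.

*Forecasts.* Clip the rewards to $[-B,B]$, where $B=6+2\sqrt{\log T}$. This moves their means by at most $1/T\le\epsilon$. Each slab $H$ and each $v\in\mathcal V$ define two *tests*:
$$s(x,z)=\mathbf 1_H(x)(v-z)_+\qquad\text{and}\qquad s(x,z)=-\mathbf 1_H(x)(z-v)_+.$$
Each test has a weight $\mathsf W_s$, initially $1$. The forecast $z_t(x)$ is the smallest root $z\in[-6,6]$ of $\sum_s\mathsf W_s\,s(x,z)$. A root exists because the sum is continuous, nonnegative at $-6$ and nonpositive at $6$. The forecast depends on $x$ only through its type.

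After observing the clipped reward $y_t$, multiply each $\mathsf W_s$ by
$$1+\lambda\,s(x_t,z_t(x_t))\,(y_t-z_t(x_t)),\qquad\lambda=1/(8B^2).$$

*Decisions.* A *model* $g$ consists of a direction $\theta\in\Theta$ and values $v_j\in\mathcal V$. It predicts $g(x)=v_{j_\theta(x)}$. Let $x_g$ be its best arm among $K$ fresh arms, with ties broken by index, and let $w_g(j)=\mathbb P(j_\theta(x_g)=j)$.

A *rule* $\pi$ selects an arm $x_\pi$, possibly at random, using only the $K$ types. For a forecast $z$, put
$$\mathrm{Gap}(\pi,g)=\mathbb E[g(x_g)-z(x_\pi)],$$
$$\mathrm{Pen}(\pi,g)=\sum_j\Big(w_g(j)+\frac1N\Big)\,\mathbb E\big[\mathbf 1\{x_\pi\in H_{\theta,j}\}(v_j-z(x_\pi))_+^2\big].$$
In round $t$, take $z=z_t$ and use a rule minimizing
$$\max_g\big\{\mathrm{Gap}(\pi,g)-T\epsilon\,\mathrm{Pen}(\pi,g)\big\}.\tag{3}$$

***Connection to earlier algorithms:*** The forecaster is defensive forecasting [20] with specialists [8]. The game (3) follows the estimation-to-decisions principle [6]. The important feature here is that the weights in $\mathrm{Pen}$ sum to $2$. The total penalty of the true model is then polylogarithmic, although the link has $N$ free values.

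## 4 Regret Analysis

**Theorem 1 (Main Regret Bound).** Under Assumptions 1–4, for every $\zeta>0$ and every $K$, `SlabSIB` satisfies
$$\mathbb ER_T\le C\,T^\zeta(\log2K)^d\,R_\star.$$

**Remark 1 (Comparison with freezing the direction).** Let $\beta=1$. Estimating $\theta_*$ to within a bin width $\rho$ takes about $\Gamma/\rho^2$ uniform pulls. After tuning $\rho$, the analysis of [3] therefore gives $\tilde{\mathcal O}(\Gamma^{1/3}T^{2/3})$. Theorem 1 lowers the exponent of $\Gamma$ to $\frac{d-1}{3(d+3)}$, without knowledge of $\mu$.

**Theorem 2 (No signal condition).** Suppose Assumptions 1–3 hold and $\mathbb E|S_j(X)|^q\le M_q$ for all $j$, where $q>d$ and $M_q\ge1$. With a suitable $\rho$, Phase 2 alone satisfies
$$\mathbb ER_T\le C\,T^{\frac{\beta+1}{2\beta+1}}\,(KM_q)^{\frac\beta{2\beta+1}\cdot\frac{d-1}{q+d-1}}\log^{d+2}(KT).$$

If $K$ is polynomial in $T$ and all score moments are bounded, we may take $q$ arbitrarily large. For Lipschitz links this gives $T^{2/3+o(1)}$, even when $\mu^*=0$.

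### 4.1 Proof Sketch

The forecaster has polylogarithmic one-sided squared error on every slab of the true direction (Lemma 3). To bound (3), we fix a prior on models and use posterior sampling.

For Theorem 1, we split the arms at the highest forecast level that is almost always available. Only $\log T$ arms per round lie above it on average, so these are cheap to explore. Below it, pulling one model's favourite arm tests every model whose favourite slab contains that arm. Lemma 2 shows that this happens often. For Theorem 2, the density is nearly constant on most small cubes, which forces the slabs to overlap. Appendix B gives the proofs.

## 5 Minimax Lower Bound

**Theorem 3 (Minimax Lower Bound).** Fix $\zeta>0$, and let $T$ be large in terms of $d,\beta,\zeta$. For all $M\ge M_0$, $\mu\in[0,1/4]$ and $K\ge T\rho_\star^{2\beta-2}\log^2T$, there is a law $\mathcal D$ with the following property. Every policy has
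$$\mathbb ER_T\ge T^{-\zeta}R_\star$$
on some instance with arm law $\mathcal D$ and standard Gaussian noise that satisfies Assumptions 1–4.

The condition on $K$ reads $K\ge T\log^2T$ when $\beta=1$. For every $\beta$, it holds when $K\ge T^3\log^2T$.

**Corollary 1.** For such $K$, polynomial in $T$, the minimax regret is $R_\star T^{o(1)}$. For Lipschitz links, it equals $T^{2/3+o(1)}$ if and only if $M/\mu^2=T^{o(1)}$.

Without a quantitative signal condition, the rate $T^{2/3}$ already fails with slightly more arms than the lower bound of [3] uses.

**Theorem 4 (No single moment suffices).** Let $\beta=1$ and $M=M_0$, and fix $q\ge2$ and $\zeta>0$. For large $T$ and $K\ge T^{1/3}\log^2T$, there is a law $\mathcal D$ with $\mathbb E|S_j|^q\le C$ for all $j$ such that every policy has
$$\mathbb ER_T\ge T^{-\zeta}\min\Big\{T^{2/3}\big(K/T^{1/3}\big)^{\frac{d-1}{6q+2d-2}},\ T^{\frac{d+3}{d+5}}\Big\}$$
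on some instance satisfying Assumptions 1–3 and $\mu^*>0$.

**Remark 2.** Some growth of $K$ is necessary. For bounded $K$ and Lipschitz links, the regression-based algorithm of [7] gives $\tilde{\mathcal O}(T^{2/3})$ with no signal condition.

### 5.1 Proof Sketch

**Step 1: An expensive signal.** Most arms lie in a cube of side about $M^{-1/2}$, where the link has slope $2\mu$ and low reward. Pulling these arms resolves an angle $\delta$ only at regret about $\Gamma/\delta^2$.

**Step 2: Many hypotheses within that angle.** We squeeze a separated set of flags into a strip of height $\delta$ and stack $1/\delta$ copies. This gives about $\rho^{-1}(\delta/\rho)^{m/2}$ places for a bump of width $\rho$ and height $\rho^\beta$. No likely arm tests two of them.

**Step 3: Change of measure.** Under (1), neither the signal nor a search over these places finds the bump in time. Appendix C gives the proofs.

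## 6 Conclusion and Open Problems

With many arms and a second moment bound on the score, the conditions of [3] are necessary for the one-dimensional rate, up to subpolynomial factors. Formula (2) gives the regret when they fail.

Three questions remain. The dependence on $K$ in Theorems 2 and 4 does not match. Our constants are not optimized in $d$. Finally, we do not know how to solve (3) in polynomial time.

## A Other Related Work

Other work treats smooth monotone links [15], monotone multi-index rewards [4] and low-rank parameters [13]. Ridge bandits with a known link and the unit ball as action set are studied in [18].

Hiding a reward in one of many spherical caps is a known way to obtain dimension-dependent lower bounds [5]. Actions that are informative but costly appear in the lower bound of [9]. Our use of an independence number is borrowed from bandits with feedback graphs [1].

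## B Proofs of Theorems 1 and 2

### B.1 Forecasting

Call a test *valid* if the mean clipped reward is at least $v$ throughout $H$ (for the first kind), or at most $v$ throughout $H$ (for the second kind).

**Lemma 3 (Accuracy on each slab).** Every valid test satisfies
$$\mathbb E\sum_ts(x_t,z_t(x_t))^2\le\Lambda_0:=C\log^2(TW).$$

*Proof.* Write $z_t=z_t(x_t)$, $s_t=s(x_t,z_t)$ and $u_t=\lambda s_t(y_t-z_t)$. Since $|s_t|\le12$ and $|y_t-z_t|\le2B$, we have $|u_t|\le1/2$.

The choice of forecast keeps the total weight constant. Hence $\sum_t\log(1+u_t)$ is at most the logarithm of the number of tests, which is $\mathcal O(\log TW)$.

Condition on the past and on $x_t$. Validity gives $\mathbb Eu_t\ge\lambda s_t^2$, and $u_t^2\le\lambda s_t^2/2$ always holds. The inequality $\log(1+u)\ge u-u^2$ now gives $\mathbb E\log(1+u_t)\ge\lambda s_t^2/2$. Sum over $t$. ∎

### B.2 Decoupling

Call a family $(x_i,\theta_i)\in\Omega\times\Theta$ *$\rho$-separated* if $|\theta_i^\top(x_k-x_i)|\ge\rho$ for all $i\ne k$.

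**Lemma 4 (Decoupling).** Let $n\ge N$, and suppose that one of the following holds.

- (a) Every $\rho$-separated family has at most $n$ members.
- (b) There is a set $\mathcal G\subset\Omega$ with $KN\,\mathcal D(\mathcal G^c)\le n$ such that, for all $x\in\mathcal G$ and $\theta\in\Theta$,
$$p(x)\le\frac n{\mathrm{vol}\,\Omega}\,\mathcal D\{x':j_\theta(x')=j_\theta(x)\}.$$

Then, for every forecast $z$, the minimum of (3) is at most $C/T+Cn\log^2T/(T\epsilon)$.

*Proof.* The game is finite, so by the minimax theorem we may fix a prior on $g$. By AM–GM, it suffices to find a rule with
$$\mathbb E_g\mathrm{Gap}(\pi,g)\le C/T+C\log T\sqrt{nP},\qquad P:=\mathbb E_g\mathrm{Pen}(\pi,g).\tag{4}$$
Our rules draw a model from the prior and play its best arm on some event $\mathcal A$. In the gap we may identify this draw with $g$, by linearity of expectation. In $P$ the two draws are independent.

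*A bound for small sets.* For every $A\subset\Omega$,
$$\mathbb E\big[\mathbf 1_{\mathcal A}\mathbf 1\{x_g\in A\}(g(x_g)-z(x_g))_+\big]\le\sqrt{K\mathcal D(A)\,NP}.\tag{5}$$
This is the finite-arm argument of [19]. Condition on the arms, and let $p_a$ be the probability that $\mathcal A$ holds and $x_g=x_a$. By Cauchy–Schwarz, the conditional expectation is at most
$$\sum_{a:x_a\in A}\sqrt{p_a\,\mathbb E_g(g(x_a)-z(x_a))_+^2}.$$
The expected number of terms is $K\mathcal D(A)$. The weights $1/N$ in $\mathrm{Pen}$ give $\mathbb E\sum_ap_a\mathbb E_g(g(x_a)-z(x_a))_+^2\le NP$. A second use of Cauchy–Schwarz proves (5).

*Case (a).* Let $\ell$ be the largest value of $z$ with $\mathcal D(z\ge\ell)\ge\min\{1,\log T/K\}$. Then $K\mathcal D(z>\ell)\le\log T$. Also, with probability at least $1-1/T$, some arm has $z\ge\ell$.

Play $x_g$ on $\mathcal A=\{g(x_g)\ge\ell\}$, and otherwise play an arm maximizing $z$. The event $\mathcal A^c$ contributes at most $12/T$ to the gap. By (5), the event $\mathcal A\cap\{z(x_g)>\ell\}$ contributes at most $\sqrt{NP\log T}$.

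The remaining event is $\mathcal B=\{z(x_g)\le\ell\le g(x_g)\}$. It contributes $\mathbb EU+\mathbb EV$, where
$$U=\mathbf 1_{\mathcal B}\,(g(x_g)-\ell),\qquad V=\mathbf 1_{\mathcal B}\,(\ell-z(x_g)).$$
Write $x=x_g$ and $H=H_{\theta,j_\theta(x)}$. Use primes for an independent copy of the model and the arms. Given $g$, the index $j_\theta(x)$ has law $w_g$. Therefore
$$P\ge\mathbb E\big[\mathbf 1_{\mathcal B}\mathbf 1_{\mathcal B'}\mathbf 1\{x'\in H\}(U+V')^2\big].\tag{6}$$

Form a finite graph on pairs (type, direction), joining two pairs when $x'\in H$ or $x\in H'$. An independent set yields a $\rho$-separated family, so it has at most $n$ vertices. The Motzkin–Straus theorem [16] says that two i.i.d. vertices of such a graph, from any distribution, are equal or adjacent with probability at least $1/n$.

Apply this conditionally on $U,U'\ge u$, where $u>0$. By symmetry, $x'\in H$ has conditional probability at least $1/(2n)$. So (6) gives
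$$P\ge u^2\,\mathbb P(U\ge u)^2/(2n).$$
The same argument applies to $V$. Integrating these tail bounds over $1/T\le u\le12$ gives
$$\mathbb EU+\mathbb EV\le2/T+2\log(12T)\sqrt{2nP}.$$
This proves (4).

*Case (b).* Always play $x_g$. By (5), the set $\mathcal G^c$ contributes at most $\sqrt{nP}$.

The choice of $x_g$ depends only on the bins of the arms. Given its bin, $x_g$ therefore has law $\mathcal D$ conditioned on that bin. So its density $\pi_g$ is at most $n\,w_g(j_\theta(x))/\mathrm{vol}\,\Omega$ on $\mathcal G$. The played arm has density $\bar\pi=\mathbb E_g\pi_g$. Two uses of Cauchy–Schwarz give
$$\int_{\mathcal G}\mathbb E_g[\pi_g(g-z)_+]\le\Big(\mathrm{vol}\,\Omega\int_{\mathcal G}\bar\pi\,\mathbb E_g[\pi_g(g-z)_+^2]\Big)^{1/2}\le\sqrt{nP}.\qquad∎$$

**Proposition 1 (Phase 2 regret).** If $\theta_*\in\Theta_0$ and $n$ is as in Lemma 4, then Phase 2 has expected regret at most $C(T\epsilon+n/\epsilon)\log^2(TW)$.

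*Proof.* Choose $\theta\in\Theta$ within $\rho/W$ of $\theta_*$. On $H_{\theta,j}$ we have $|x^\top\theta_*-j\rho|\le3\rho$. So the mean clipped reward there is within $4\epsilon$ of $f(j\rho)$.

Choose $v_j^\pm\in\mathcal V$ with $4\epsilon\le\pm(v_j^\pm-f(j\rho))\le5\epsilon$. The corresponding tests on $H_{\theta,j}$ are valid. Let $g$ be the model with direction $\theta$ and values $v_j^-$. The expected regret in round $t$ is at most
$$16\epsilon+\mathbb E\,\mathrm{Gap}_t(\pi_t,g)+\mathbb E\big(z_t(x_t)-v^+_{j_\theta(x_t)}\big)_+.$$
By Lemma 3 and Cauchy–Schwarz, the last terms sum to at most $\sqrt{TN\Lambda_0}\le T\epsilon+N\Lambda_0/\epsilon$.

The weights $w_g(j)+1/N$ do not depend on $t$, and they sum to $2$. So Lemma 3 also gives $\sum_t\mathbb E\,\mathrm{Pen}_t(\pi_t,g)\le2\Lambda_0$. By Lemma 4, the gaps sum to at most $C+Cn\log^2T/\epsilon+2T\epsilon\Lambda_0$. ∎

### B.3 Proof of Theorem 1

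We may assume $\zeta\le1/2$. We first count $\rho$-separated families whose directions lie in an $\ell_1$-ball of radius $2\delta$, where $\rho\le\delta\le1$.

At the cost of a factor $d$, assume that the last coordinate of each $\theta_i$ is largest in absolute value. Define flags by $(a_i,b_i)=x_i/W$ and $c_i=-\theta_{i,1:m}/\theta_{i,d}$. Then
$$\Delta(\omega_i,\omega_k)=\frac{\theta_i^\top(x_k-x_i)}{W\theta_{i,d}},$$
so the flags are $(\rho/W)$-separated. Since $|\theta_{i,d}|\ge1/d$, we also have $\|c_i-c_1\|_\infty\le C\delta$.

Split the range of $b-c_1\cdot a$ into $\mathcal O(1/\delta)$ intervals $[b_0,b_0+\delta)$. On each part, apply the map
$$(a,b,c)\mapsto\Big(a,\ \frac{b-c_1\cdot a-b_0}{C\delta},\ \frac{c-c_1}{C\delta}\Big).$$
Its image lies in $[-1,1]^{2m+1}$, and it divides offsets by $C\delta$. By Lemma 2, the family has at most
$$C\delta^{-1}(W\delta/\rho)^{\sigma+\zeta}\le CW^dT^\zeta\rho^{-1}(\delta/\rho)^{m/2}\tag{7}$$
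members.

Now consider Phase 1. A failure of the bounds in Lemma 1 costs at most $2$ in expectation, so suppose they hold throughout this phase. Then $\theta_*\in\Theta_0$, because $\big\|v/\|v\|-v'/\|v'\|\big\|\le2\|v-v'\|/\|v\|$ for nonzero $v,v'$. (If $\mu^*=0$, then $\hat\delta_\tau=1$.)

Apply (7) with $\delta=\max(\hat\delta_\tau,\rho)$. It gives condition (a) with $n=CW^dT^\zeta\cdot T\epsilon^2$. The stopping rule gives $T\epsilon\le\tau$. By Proposition 1, the two phases together cost at most $CW^dT^\zeta\log^2(TW)\,\tau$.

It remains to bound $\tau$. We have $\hat\delta_t\le\min\{1,2\,\mathrm{err}_t/\mu\}$. For $t\ge R_\star$ this is at most $C\delta_\star\sqrt{\log T}$. The function $\rho(\cdot)$ is nondecreasing, $\rho(\delta)/\delta$ is nonincreasing, and $\rho(\delta_\star)=\rho_\star$. Hence $T\rho(\hat\delta_t)^\beta\le CR_\star\sqrt{\log T}$ for such $t$. So Phase 1 lasts at most $CR_\star\sqrt{\log T}$ rounds. Renaming $\zeta$ completes the proof. ∎

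### B.4 Proof of Theorem 2

Let $\Theta_0$ be the whole sphere, and put
$$r=(KM_q)^{-\frac1{q+m}},\qquad\Lambda=r^{-m}=KM_qr^q,\qquad\rho=(\Lambda/T)^{\frac1{2\beta+1}}.$$
The claim is trivial if $\Lambda>T$. Otherwise we verify the hypothesis of Lemma 4 with $n=CW^d\Lambda/\rho=CW^dT\epsilon^2$. Proposition 1 then gives the theorem.

Suppose $r<\rho$. The points of a $\rho$-separated family are $\rho$ apart in the sup norm, so there are at most $(CW/\rho)^d\le n$ of them. Thus (a) holds.

Suppose $r\ge\rho$. Tile $\mathbb R^d$ by cubes $Q$ of side $r$. Let $u=p^{1/q}$, using the unconditioned density, so that $\nabla u=-uS/q$. Call $Q$ *good* if $\max_{3Q}u\le2\min_{3Q}u$. Since $q>d$, Morrey's inequality gives
$$\operatorname{osc}_{3Q}u\le Cr^{1-d/q}\|\nabla u\|_{L^q(3Q)}.$$
A bad cube has $\max_{3Q}u\le2\operatorname{osc}_{3Q}u$. Therefore $\mathcal D(Q)\le Cr^q\int_{3Q}\|S\|^qp$, and the bad cubes have total mass at most $CM_qr^q$.

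Let $\mathcal G$ be the union of the good cubes, intersected with $[-W+3,W-3]^d$. Then $KN\mathcal D(\mathcal G^c)\le CN\Lambda\le n$.

For $x\in\mathcal G$, the density is at least $2^{-q}p(x)$ on $x+[-r,r]^d$. Every bin containing $x$ meets this cube in volume at least $c\rho r^m$. The bin therefore has mass at least $c\,p(x)\rho/\Lambda$. This proves (b). ∎

## C Proofs of Theorems 3 and 4

**Proposition 2 (Hard family).** Fix $q\ge2$ and $\zeta\in(0,1/2)$. Let $1/T\le\rho\le r\le\delta\le1$ and $\epsilon=\rho^\beta$ satisfy
$$T\epsilon^2=\rho^{-1}(\delta/r)^{m/2},\qquad T\epsilon\,\delta^2\mu^2\le M,\qquad K\ge T\epsilon^2r^{-q}\log^2T.\tag{8}$$
For large $T$, there is a law $\mathcal D$ with $\mathbb E|S_j|^q\le CM^{q/2}$ such that every policy has $\mathbb ER_T\ge T^{1-\zeta}\epsilon/5$ on some instance. This instance has standard Gaussian noise, satisfies Assumptions 1–4, and has $\mu^*>\mu$.

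Theorem 3 follows by taking $q=2$, $r=\rho=\rho_\star$ and $\delta=\delta_\star$. For Theorem 4, take $\mu=0$, $\delta=1$ and
$$r=\max\Big\{\big(T^{1/3}\log^2T/K\big)^{\frac3{3q+m}},\ T^{-\frac2{d+5}}\Big\},\qquad\rho=T^{-1/3}r^{-m/6}.$$
The first entry of the maximum gives the condition on $K$, and the second gives $\rho\le r$. In both cases, using a smaller $\zeta$ absorbs constants and logarithms.

We now prove the proposition. Note that (8) implies $\rho\to0$ and $T\epsilon\ge\sqrt T$.

### C.1 The Hard Instance

**Centres and directions.** By Lemma 2, there is an $(r/\delta)$-separated set of flags in $[-1,1]^{2m+1}$ whose size is between $c(\delta/r)^{\sigma-\zeta}$ and $(\delta/r)^\sigma$. Put $c_0=1/(100d)$. An index $i$ consists of one of these flags $\omega=(a,b,c)$ and an integer $0\le k\le1/\delta$. Define
$$x_i=\Big(\frac a2,\ \frac12+c_0\delta(b+3dk)\Big),\qquad\vartheta_i=(-2c_0\delta c,\ 1),\qquad\theta_i=\frac{\vartheta_i}{\|\vartheta_i\|_1}.$$
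Then $\|\theta_i-e_d\|_1\le\delta/25$, and the last coordinate of $x_i$ lies in $[0.46,0.54]$. Moreover,
$$\vartheta_i^\top(x_{i'}-x_i)=c_0\delta\big(\Delta(\omega,\omega')+3d(k'-k)\big).$$
Since $|\Delta|\le2d$, this has absolute value at least $c_0r$ whenever $i\ne i'$.

Let $r_0=c_0r/8$, and define the *clusters* $Q_i=x_i+[-r_0,r_0]^d$. Then
$$|\theta_i^\top(x-x_i)|\ge3r_0\qquad\text{for }x\in Q_{i'},\ i'\ne i.\tag{9}$$
In particular, the clusters are disjoint. On every cluster, $x^\top\theta\ge0.4$ for $\theta=e_d$ and for every $\theta=\theta_i$.

**Context distribution.** Let $\varphi(u)\propto e^{-1/(1-u^2)}$ on $(-1,1)$. This density is smooth, even and log-concave, and $J_q=\int|\varphi'/\varphi|^q\varphi$ is finite for every $q$. Put $s=\sqrt{2J_2/M}$ and $Q_0=[-s,s]^d$. Choose $M_0$ so that $s\le1/5$ and $M/2\ge J_2+1$.

Give each cube the rescaled product density $\varphi^{\otimes d}$. Let $\mathcal D_0$ divide mass $r_0^q$ equally among the clusters and put the rest on $Q_0$. Let $\bar x$ be its mean, and set
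$$\mathcal D=(1-\kappa)\mathcal D_0+\kappa\,\mathcal N(\bar x,I),\qquad\kappa=1/(KT^2).$$

**Links.** Choose a $C^1$ function $f_0$ with $|f_0|\le1/4$ and $0\le f_0'\le0.9$ such that
$$f_0(z)=2\mu z\quad(|z|\le1/5),\qquad f_0(z)=2\mu/5+1/10\quad(z\ge1/3).$$
The *null instance* is $(e_d,f_0)$.

Split $[0,r_0/2]$ into $L=\lceil r/\rho\rceil$ equal intervals $I_l$. Let $\psi_l:\mathbb R\to[0,1]$ be smooth, supported inside $I_l$ and equal to $1$ on its middle third, with $|\psi_l'|\le C/\rho$. The *alternative* $(i,l)$ has direction $\theta_i$ and link
$$f_{i,l}(z)=f_0(z)+h\,\psi_l(z-\theta_i^\top x_i),\qquad h=T^{-\zeta}\epsilon.$$
By (8), the number $n$ of alternatives satisfies $cT^{1-\zeta}\epsilon^2\le n\le4T\epsilon^2$. Also $n\ge c/\rho\to\infty$.

### C.2 Validity of the Instance

The Hölder constant of $f_0$ is at most $0.9$, and that of the bump is at most $Ch\rho^{-\beta}=o(1)$. So Assumption 3 holds.

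The density of $\mathcal D$ is smooth and positive. The map $(p,p')\mapsto|p'|^q/p^{q-1}$ is convex, so the score moments of a mixture are at most the weighted averages of those of its components. Hence
$$\mathbb ES_j^2\le J_2/s^2+J_2+1\le M,\qquad\mathbb E|S_j|^q\le J_qs^{-q}+J_q+C\le CM^{q/2}.$$
The law $\mathcal D_0$ is supported in $[-1,1]^d$. By Hoeffding's lemma, the coordinates of $X-\bar x$ are $1$-sub-Gaussian under $\mathcal D$. Translating the arms by $-\bar x$ and shifting each link accordingly gives an equivalent problem that satisfies Assumption 2. We keep the untranslated coordinates below.

There are three contributions to $\mu^*$.

- The cube $Q_0$ has weight at least $1/2$, so it contributes at least $\mu$.
- On the clusters $f_0'=0$, and by (9) the bump affects only $Q_i$. There the density $p_i$ of $\theta_i^\top(X-x_i)$ is even and log-concave, hence nonincreasing on $[0,\infty)$. So $\int\psi_l'p_i=-\int\psi_lp_i'\ge0$.
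- The Gaussian component contributes at least $\kappa(c-Ch)>0$. Indeed, $f_0$ rises by $1/10$ on $[1/5,1/3]$, while $\int|\psi_l'|\le C$.

Thus $\mu^*>\mu$.

### C.3 Availability

With probability at least $1-1/T$, no arm comes from the Gaussian component. We may therefore replace $\mathcal D$ by $\mathcal D_0$, changing each expected regret by at most $2$.

The sets
$$A_{i,l}=\{x\in Q_i:\theta_i^\top(x-x_i)\in\operatorname{int}I_l\}$$
are pairwise disjoint. Call the part corresponding to the middle third of $I_l$ the *core* of $A_{i,l}$.

Conditioning on the first $m$ coordinates and using $\|\theta_i-e_d\|_1\le1/25$ shows that $p_i\ge c/r_0$ on $[0,r_0/2]$. So each core has mass at least $cr^q/n$. By (8), every core contains an arm in every round, except with probability at most $Tn\,e^{-c\log^2T}\le1/T$.

### C.4 KL Computation

Suppose that a policy has expected regret at most $Th/4$ on all these instances. Let $N_0$ and $N_{i,l}$ count its pulls in $Q_0$ and $A_{i,l}$.

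Under the null, a pull in $Q_0$ costs at least $1/10$ whenever a cluster is available. Hence $\mathbb E_0N_0\le3Th+1$. By disjointness, some $(i,l)$ has $\mathbb E_0N_{i,l}\le T/n$.

Compare this alternative with the null. The mean rewards differ by at most $\mu s\delta$ on $Q_0$ and by at most $h$ on $A_{i,l}$. They agree on the rest of the support. The chain rule and (8) give
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{i,l})\le\frac{J_2\mu^2\delta^2}M(3Th+1)+\frac{h^2T}{2n}\le CT^{-\zeta}.$$
By Pinsker's inequality, $\mathbb E_{i,l}N_{i,l}\le T/n+o(T)=o(T)$.

Under the alternative, every pull outside $A_{i,l}$ costs at least $h$ when the core is available. The regret is therefore at least $(1-o(1))Th$, a contradiction. Finally, $Th/4-2\ge Th/5$ for large $T$. ∎

## D Proof of Lemma 2

Notation in this appendix is local, apart from $d,m,\sigma,\zeta,\Delta$. Distances between vectors use the sup norm.

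### D.1 The Construction

This is Pohoata's trace-zero construction [17], which builds on [10], with a paraboloid in place of the parabola.

Fix a totally real number field of degree $k\ge\max(2,1/\zeta)$, viewed inside $\mathbb R$. For $H\ge1$, let $O(H)$ be the set of its algebraic integers whose conjugates all have absolute value at most $H$. Lattice counting gives $|O(H)|\ge cH^k$. It also gives at least $cH^{2(k-1)}$ elements of trace zero in $O(H^2)$.

For $z\in O(H)^m$ and trace-zero $y\in O(H^2)$, take the flag
$$\Big(\frac zH,\ \frac{z\cdot z+y}{2dH^2},\ \frac z{dH}\Big)\in[-1,1]^{2m+1}.$$
For two distinct pairs $(z,y)$ and $(z',y')$,
$$2dH^2\Delta=(z'-z)\cdot(z'-z)+y'-y.$$
This algebraic integer is nonzero: its trace is positive if $z\ne z'$, and otherwise it equals $y'-y$. Its conjugates are at most $4dH^2$ in absolute value, and their product is a nonzero integer. Thus $|\Delta|\ge(4dH^2)^{-k}$.

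Choose $H$ so that this bound equals $\varepsilon$. There are then at least $cH^{km+2k-2}\ge c'\varepsilon^{-\sigma+1/k}$ flags. If this choice gives $H<1$, a single flag suffices.

### D.2 The Upper Bound

We follow the framework of [2]: pass to a uniform subset, record its covering numbers, and compare an initial incidence estimate with a high–low estimate.

**Step 1: Cells.** Define
$$B_\omega(u,v,w)=\{\omega':\|a'-a\|\le u,\ |\Delta(\omega,\omega')|\le v,\ \|c'-c\|\le w\}.$$
Let $\mathcal P(u,w)$ partition the flags according to the values
$$a_0=u\lfloor a/u\rfloor,\qquad c_0=w\lfloor c/w\rfloor,\qquad b_0=uw\lfloor(b-c_0\cdot a)/(uw)\rfloor.$$
We use three facts.

- (F1) The cell of $\omega$ lies in $B_\omega(u,duw,w)$.
- (F2) If $u'\le Cu$, $w'\le Cw$ and $uw\le Cv$, then $B_\omega(u,v,w)$ meets $\mathcal O\big((uw/(u'w'))^m\,v/(u'w')\big)$ cells of $\mathcal P(u',w')$.
- (F3) The map $\omega\mapsto\big(\frac{a-a_0}u,\frac{b-c_0\cdot a-b_0}{uw},\frac{c-c_0}w\big)$ sends a cell into $[0,1]^{2m+1}$ and divides offsets by $uw$.

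All three follow from the identity
$$(b'-c_0\cdot a')-(b-c_0\cdot a)=\Delta(\omega,\omega')+(c-c_0)\cdot(a'-a).$$
For (F2), first count the possible $a_0,c_0$. For each choice, $b'-c_0\cdot a'$ lies in an interval of length $\mathcal O(v)$. We also use
$$\Delta(\omega,\omega'')=\Delta(\omega,\omega')+\Delta(\omega',\omega'')+(c'-c)\cdot(a''-a').\tag{10}$$

Suppose the upper bound fails. Then there are $\varepsilon$-separated sets $X$ with $|X|\ge\varepsilon^{-\sigma-\zeta}$ along a sequence $\varepsilon\to0$. Let
$$\mathcal T=\{p\in[0,\infty)^2:|p|:=p_1+p_2\le1\}.$$
A *$p$-cell* is a cell of $\mathcal P(\varepsilon^{p_1},\varepsilon^{p_2})$. When $uw=\varepsilon$, a cell of $\mathcal P(u/(2d),w)$ holds at most one flag of $X$, by (F1). So each $p$-cell with $|p|=1$ holds $\mathcal O(1)$ flags, and (F2) gives $|X|=\mathcal O(\varepsilon^{-d})$.

**Step 2: Uniformization.** Let $J$ be the largest factorial below $\log\log(1/\varepsilon)$. Consider the $P\le(J+1)^2$ grid points of $\mathcal T\cap J^{-1}\mathbb Z^2$. Classify the flags by the dyadic sizes of their $P$ cells. There are at most $L=(2+\log_2|X|)^P$ classes, and $PL=\varepsilon^{-o(1)}$.

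Keep the largest class. Its $p$-cells originally held between $D_p$ and $2D_p$ flags, say, so there are at most $|X|/D_p$ of them. Repeatedly empty any such cell that has fewer than $D_p/(2PL)$ remaining flags. This deletes at most $|X|/(2L)$ flags in total.

Rename the remainder $X$. We have lost a factor $\varepsilon^{o(1)}$. At each grid point, all nonempty cells now have the same size up to a factor $\varepsilon^{-o(1)}$.

Let $G_\varepsilon(p)$ be the logarithm, to base $1/\varepsilon$, of the number of nonempty $p$-cells. By (F1) and (F2),
$$|G_\varepsilon(p)-G_\varepsilon(p')|\le d\|p-p'\|_1+o(1).$$
Along a subsequence, $G_\varepsilon$ therefore converges uniformly to a Lipschitz function $G$. Put $h(p)=G(p)-\sigma|p|$. Then $h(0)=0$, and $h$ equals a constant $\gamma\ge\zeta$ on $\{|p|=1\}$.

At a grid point $p$, each nonempty cell holds $|X|\varepsilon^{G(p)+o(1)}$ flags. Rounding down to the grid and using (F2) gives, uniformly in $p\in\mathcal T$ and $\omega$,
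$$\big|X\cap B_\omega(C\varepsilon^{p_1},C\varepsilon^{|p|},C\varepsilon^{p_2})\big|\le|X|\,\varepsilon^{G(p)-o(1)}.\tag{11}$$

Write $\mathbf 1=(1,1)$ and $A_p(s)=\frac12[h(p+se_1)+h(p+se_2)]$. Steps 3 and 4 prove that, for $t>0$ with $|p|+2t\le1$,
$$2A_p(t)-h(p+t\mathbf 1)\ \ge\ \min_{0\le s\le1-|p|}\big\{A_p(s)+(t-s)_+\big\}.\tag{12}$$
By continuity we may assume that $p$ and $t$ are rational, so that they eventually lie on the grid.

**Step 3: Many incidences at a coarse scale.** Use (F3) to rescale the flags in one nonempty $p$-cell. This gives an $\varepsilon'$-separated set $Y\subset[0,1]^{2m+1}$, where $\varepsilon'=\varepsilon^{1-|p|}$. Put $\tau=\varepsilon^t$.

For a uniform flag of $Y$, let $\nu_1$ be the law of its point $(a,b)$. Let $\nu_2$ be the law of its hyperplane $(c,b^\circ)$, where $b^\circ=b-c\cdot a$. Thus $\Delta(\omega,\omega')=b'-c\cdot a'-b^\circ$. Let $\alpha_i(v)$ be the largest $\nu_i$-mass of a cube of side $v$. Let $\alpha_{12}$ be the largest joint mass of a pair of cubes of side $\tau$.

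Flags whose points share a $v$-cube lie in some $B_\omega(v,dv,1)$. Flags whose hyperplanes share a $v$-cube lie in some $B_\omega(1,dv,v)$. Flags sharing both at scale $\tau$ lie in some $B_\omega(\tau,d\tau,\tau)$. Before rescaling, this last box meets $\mathcal O(1/\tau)$ cells at $p+t\mathbf 1$. So (11) gives, for $0\le s\le1-|p|$,
$$\alpha_i(\varepsilon^s)\le\varepsilon^{G(p+se_i)-G(p)-o(1)},\qquad\alpha_{12}\le\varepsilon^{G(p+t\mathbf 1)-G(p)-t-o(1)}.\tag{13}$$

Let $N_i$ count the cubes of the $\tau$-grid with positive $\nu_i$-mass. By (10), all $(p+te_i)$-cells meeting our cell lie in one box of the form (11). Each nonempty one holds $|X|\varepsilon^{G(p+te_i)+o(1)}$ flags and, by (F1), accounts for $\mathcal O(1)$ grid cubes. Hence
$$N_i\le\varepsilon^{G(p)-G(p+te_i)-o(1)}.$$

Call a pair of grid cubes $(Q_1,Q_2)$ *occupied* if it contains the point and the hyperplane of a single flag. Every point in $Q_1$ then has offset at most $2d\tau$ from every hyperplane in $Q_2$.

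For at least half of the flags, both cubes satisfy $\nu_i(Q_i)\ge1/(4N_i)$. These flags occupy at least $1/(2\alpha_{12})$ pairs. So independent uniform $\omega,\omega'\in Y$ satisfy
$$\mathbb P\big(|\Delta(\omega,\omega')|\le2d\tau\big)\ge\frac1{32\,\alpha_{12}N_1N_2}.$$
Fix a smooth probability density $\phi$ that is supported in $(-1,1)$ and positive on $[-\frac12,\frac12]$. Put $I(v)=\mathbb E[v^{-1}\phi(\Delta/v)]$. We have shown that
$$I(4d\tau)\ge\varepsilon^{2A_p(t)-h(p+t\mathbf 1)-h(p)+o(1)}.\tag{14}$$

**Step 4: The high–low estimate.** Let $F(\lambda)=\mathbb Ee^{2\pi i\lambda\Delta}$. We claim that, for $\Lambda\ge1$,
$$\int_{\Lambda\le|\lambda|\le2\Lambda}|F(\lambda)|\,d\lambda\le C\Lambda^\sigma\sqrt{\alpha_1(1/\Lambda)\,\alpha_2(1/\Lambda)}.\tag{15}$$
On any cube $Z\subset\mathbb R^d$ of side $\Lambda$, a Gaussian majorant gives
$$\int_Z|\hat\nu_i|^2\le C\Lambda^d\iint e^{-\pi\Lambda^2\|x-x'\|_2^2}\,d\nu_i(x)\,d\nu_i(x')\le C\Lambda^d\alpha_i(1/\Lambda).\tag{16}$$
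Choose a Schwartz function $\chi$ on $\mathbb R^m$ with $\chi\ge1$ on $[0,1]^m$ and Fourier support in $[-1,1]^m$. The bound (16) also holds for $\tilde\nu_2=\nu_2/\chi(c)$.

The function $g_\lambda(c)=\chi(c)\,\hat\nu_1(\lambda c,-\lambda)$ has Fourier support in $[-3\Lambda,3\Lambda]^m$, and
$$F(\lambda)=\int g_\lambda(c)e^{-2\pi i\lambda b^\circ}d\tilde\nu_2=\int_{[-3\Lambda,3\Lambda]^m}\hat g_\lambda(\xi)\,\hat{\tilde\nu}_2(-\xi,\lambda)\,d\xi.$$
Substituting $\xi=\lambda c$, and using (16) with the decay of $\chi$, gives
$$\int_{\Lambda\le|\lambda|\le2\Lambda}\|g_\lambda\|_2^2\,d\lambda\le C\Lambda^{d-m}\alpha_1(1/\Lambda).$$
Cauchy–Schwarz, Plancherel and (16) now give (15), since $d-m/2=\sigma$.

By Fourier inversion, and because $\varepsilon'\le\tau$,
$$|I(4d\tau)-I(\varepsilon')|\le C\int\min\big\{\tau|\lambda|,\ 1,\ (\varepsilon'|\lambda|)^{-\sigma-1}\big\}\,|F(\lambda)|\,d\lambda.$$
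By (13) and (15), a dyadic range with $\Lambda=\varepsilon^{-s}\in[1,1/\varepsilon']$ contributes at most
$$\varepsilon^{A_p(s)+(t-s)_+-h(p)-o(1)}.$$
The range $|\lambda|\le1$ obeys this bound with $s=0$. The range $|\lambda|\ge1/\varepsilon'$ is a geometric series and obeys it with $s=1-|p|$.

By separation, only the diagonal contributes to $I(\varepsilon')$. Thus
$$I(\varepsilon')=\frac{\phi(0)}{\varepsilon'|Y|}\le C(\varepsilon')^{-\sigma}\sqrt{\alpha_1(\varepsilon')\alpha_2(\varepsilon')},$$
which again obeys the bound with $s=1-|p|$. Summing these $\mathcal O(\log(1/\varepsilon))$ terms and comparing with (14) proves (12).

**Step 5: Inequality (12) contradicts $\gamma>0$.** Put $\eta=\min(1,\gamma/4)$, and let $p_0$ minimize $h(p)-2\eta|p|$ on $\mathcal T$. This function vanishes at the origin and is positive on $\{|p|=1\}$. Hence $\ell:=1-|p_0|>0$. Define
$$k(p)=h(p)-h(p_0)-\eta(|p|-|p_0|),\qquad\text{so that}\qquad k(p)\ge\eta(|p|-|p_0|).\tag{17}$$

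By the theorems of Rademacher and Fubini, we can choose an interior point $p'$ near $p_0$ with two properties:

- $|p'|>|p_0|$ and $k(p')<\eta\ell/2$.
- $h$ is differentiable at almost every point of the segment that runs from $p'$ in direction $\mathbf 1$ to $\{|p|=1\}$.

At the end of this segment, $k\ge\eta\ell$. A Lipschitz function on a segment maps null sets to null sets. So some level $y\in(k(p'),\eta\ell/2)$ is attained on the segment only at points where $h$ is differentiable. Let $p$ be the last point of the segment with $k(p)=y$. Then $k>y$ on the rest of the segment.

Let $t$ minimize $A_p(s)-\eta s$ over $0\le s\le1-|p|$. Suppose the minimum were $A_p(0)=h(p)$. Then at a small $t_0>0$, the right side of (12) would be at least $h(p)+\eta t_0$. But the left side is $h(p)+o(t_0)$ by differentiability. Therefore $t>0$ and $A_p(t)<h(p)+\eta t$.

It follows that the average of $k(p+te_1)$ and $k(p+te_2)$ is less than $k(p)<\eta\ell/2$. By (17), $|p|+t-|p_0|<\ell/2$, and hence $|p|+2t<1$. So (12) applies at $t$.

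For every $s$, the choice of $t$ gives
$$A_p(s)+(t-s)_+\ge A_p(t)+\eta(s-t)+(t-s)_+\ge A_p(t).$$
Thus (12) yields $h(p+t\mathbf 1)\le A_p(t)<h(p)+\eta t$. This implies $k(p+t\mathbf 1)<y$, which contradicts the choice of $p$. ∎
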